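\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\g}{\mathbf{g}}
\DeclareMathOperator{\corr}{corr}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The Spectrum of Tensor Random Walks and\\ Seed-Set Expansion in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the leading spectrum of the tensor random walk on a hypergraph stochastic block model with weak communities. The second eigenvalue is in general much larger than its mean-field value: without communities, its relative size is $((1-q)/nq)^{1/d}$. Near the detection threshold, the leading nontrivial eigenvalues form $d$ small clusters, and each cluster is a rotated copy of the spectrum of the clique expansion. The landing probabilities have a matching expansion. As a result, the heat-kernel PageRank of the tensor walk computes the heat kernel of the clique expansion. It detects the communities exactly above the Kesten--Stigum threshold, after a polynomial number of steps that we determine to first order. A different choice of weights reaches the same threshold in $O(\log n)$ steps.
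\end{abstract}

\section{Introduction}

Seed-set expansion methods rank the vertices of a graph by a weighted sum of the landing probabilities (LPs) of a walk started at the seeds. Kloumann, Ugander and Kleinberg~\cite{KUK} showed that the LPs of a stochastic block model lead naturally to the weights of personalized PageRank. Chien, Li and Milenkovic~\cite{CLM} carried this analysis over to two random walks on hypergraphs (RWoHs). The \emph{clique-expansion} RWoH replaces every hyperedge by a clique. The \emph{tensor} RWoH remembers its last $d-1$ vertices and requires every $d$ consecutive vertices to form a hyperedge. They proved that the tensor walk separates the mean-field centroids of the two communities better, observed that its LPs are noisier, and left the analysis of the noise open.

This comparison suggests a question. \emph{What does a long tensor walk remember about its seeds on the sampled hypergraph, and how does this differ from what the clique expansion remembers?} The answer depends on the spectrum of a non-normal random matrix of order $n^{d-1}$, whose mean is nilpotent up to a finite-rank term.

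Little seems to be known about this spectrum. Lu and Peng~\cite{LP} analyzed high-order walks on random hypergraphs only in the loose case, where consecutive hyperedges overlap in at most $d/2$ vertices. Cui et al.~\cite{Cui} express the convergence rate of walks with memory through the second eigenvalue, but do not compute it. On a $d$-partite complex, $d$ steps of the row-normalized tensor walk form a sequential sweep, and Alev and Parzanchevski~\cite{AP} bound its second singular value by the spectral expansion of the links. For links of degree $nq$, bounds of that type give at best a rate of order $(nq)^{-1/(2d)}$ per step. The clique expansion is well understood~\cite{LP,MPT}. The Kesten--Stigum (KS) threshold of hypergraph block models is known to be attained by non-backtracking and self-avoiding walks~\cite{ACKZ,PZ,SZ,FSZ}, in which consecutive hyperedges are joined through a single vertex. We know of no detection threshold for the tensor walk.

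Throughout, the density may be anywhere between $n^{-1+\epsilon}$ and $1-\epsilon$. The contributions are the following.
\begin{itemize}
\item We find the second eigenvalue of the tensor RWoH whenever $p/q\to1$. It is the positive root of an explicit trinomial, which shows exactly when the mean-field decay rate is correct.
\item We prove that near the KS threshold the next $d(n-1)$ eigenvalues after the Perron eigenvalue are $d$ affine copies of the clique-expansion spectrum. We also obtain an expansion of the LPs that holds for all walk lengths at once.
\item We show that the centered heat-kernel PageRank of the tensor walk has a sharp threshold at the KS bound and a cutoff in the walk length. We compute its limiting correlation with the communities.
\item We construct weights with which $O(j)$ tensor steps reproduce $j$ steps on the clique expansion.
\end{itemize}

Section~2 defines the walks, and Section~3 introduces the model and states the spectral results. These are proved in Section~4. Section~5 applies them to PageRank. The Supplement contains the facts needed about the clique expansion, a moment computation, and the proof of the cutoff.

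\section{Preliminaries}

\subsection{Random walks on hypergraphs}

Fix $d\ge3$, and put $m=d-1$ and $V=\{1,\dots,n\}$. As in~\cite{CLM}, hyperedges are multisets of size $d$, and a hypergraph is a symmetric $0/1$ tensor $A$ indexed by $V^d$.

\textbf{Clique-expansion RWoHs} use the matrix $A^{(ce)}_{uv}=\sum_{v_1,\dots,v_{d-2}}A_{v_1,\dots,v_{d-2},u,v}$.

\textbf{Tensor RWoHs} start from seeds $s=(s_1,\dots,s_m)$. Let $y^{(k)}_v$ count the sequences of $m+k$ vertices that begin with $s$, end with $v$, and have a hyperedge in every $d$ consecutive positions. The vector of $k$-step LPs is the row vector $x^{(k)}=y^{(k)}/\|y^{(k)}\|_1$.

We give $L^2(V^j)$ the uniform probability measure. On $L^2(V)$, let $\Pi=\one\one^T/n$ and $P=I-\Pi$. Define $J:L^2(V)\to L^2(V^m)$ by $(Jf)(v_1,\dots,v_m)=f(v_m)$. The symbol $O(\cdot)$ refers to the operator norm for matrices and to the Euclidean norm for vectors.

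\subsection{Seed-set expansion based on LPs}

A generalized PageRank (GPR) is a vector $\sum_k\gamma_kx^{(k)}$. The heat-kernel PageRank (HPR)~\cite{Chung} is
\[
\mathrm{pr}_h=\sum_{k\ge0}e^{-h}\frac{h^k}{k!}\,x^{(k)} .
\]
In our setting $x^{(k)}$ converges to a vector $\pi$ that does not depend on the seeds, and we center the HPR by subtracting $\pi$. For communities $V_0,V_1$, let $\chi=(\one_{V_0}-\one_{V_1})/\sqrt n$. The quality of a score vector $y$ is measured by $\corr(y)=y\chi/\|y\|_2$.

\section{Spectral characterization of LPs}

\begin{definition}[$d$-hSBM~\cite{CLM}]
Let $n$ be even and split $V$ into halves $V_0,V_1$. Each multiset of size $d$ is a hyperedge independently, with probability $p$ if it lies in one half and $q$ otherwise. The seeds are independent and uniform in $V_0$. We assume that $n^{-1+\epsilon}\le q\le p\le1-\epsilon$ for a fixed $\epsilon>0$, and that $p/q\to1$.
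\end{definition}

Let $\bar p=q+2^{-m}(p-q)$ be the average density, and set
\begin{gather*}
\alpha=\frac{p-q}{2^m\bar p},\qquad \theta=\frac{1-\bar p}{\bar p},\qquad \Delta=\frac n\theta,\qquad \rho=\Delta^{-1/d},\\
\sigma=\sqrt{(d-2)!\,\theta\, n^{-m}},\qquad \kappa=\frac\alpha\sigma,\qquad \eta=\sigma\rho^{-m},\qquad \nu=\frac{\eta\rho}{d}.
\end{gather*}
Here $\alpha\to0$ is the PageRank parameter found in~\cite{CLM} for the clique expansion, and $\sigma$ is the noise level of the clique expansion. In terms of the average degree $D=\bar pn^m/m!$ we have $\kappa^2=mD\alpha^2/(1-\bar p)$, so $\kappa=1$ is the KS threshold. We shall often use
\[
\theta\ge\epsilon,\qquad 1/\bar p\le\theta/\epsilon,\qquad n^\epsilon\le\Delta\le n/\epsilon,\qquad \sigma\le C\Delta^{-m/2}.
\]
The constants $C$ and $\delta>0$ may change from line to line. They depend on $d$, on $\epsilon$, and on a bound for $\kappa$ when one is assumed. Note that $\eta=O(n^{-\delta})$. We write ``w.h.p.'' for ``with probability $1-o(1)$''.

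The two objects to be compared are
\[
(Lf)(v_1,\dots,v_m)=\frac1{n\bar p}\sum_{v_d}A_{v_1,\dots,v_d}f(v_2,\dots,v_d),
\qquad
W=\frac{PA^{(ce)}P}{\bar p\,n^m\sigma}.
\]
The vector $y^{(k)}$ is $(n\bar p)^k$ times row $s$ of $L^kJ$. The matrix $W$ is the centered clique expansion. We regard it as acting on $\one^\perp$, with eigenvalues $w_1,\dots,w_{n-1}$.

\subsection{The second eigenvalue}

\begin{theorem}\label{thm:second}
Let $\lambda_+$ be the positive root of $\lambda^d=\alpha\lambda+\rho^d$. W.h.p., $L$ has a simple Perron eigenvalue $\lambda_0=1+o(1)$, and the largest modulus of its other eigenvalues is $(1+o(1))\lambda_+$.
\end{theorem}

\begin{remark}
As $\alpha\to0$, the recurrences of~\cite{CLM} give the mean-field decay rate $(1+o(1))\alpha^{1/m}$. This agrees with $\lambda_+$ if and only if $\alpha\gg\rho^m$, a condition that fails by a power of $n$ at the KS threshold. The term $\rho^d=\theta/n$ has a simple source. After the walk traverses a hyperedge, the first vertex of that hyperedge is always an admissible next vertex. It is chosen with probability about $1/(n\bar p)$ instead of $1/n$, and the excess is $\theta/n$. Every vertex therefore echoes with period $d$, and the mean field misses this.
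\end{remark}

\subsection{The clique expansion inside the tensor walk}

Below, $\omega$ ranges over the $d$-th roots of unity.

\begin{theorem}\label{thm:spec}
Let $\kappa$ be bounded. There are numbers $\mu_\omega=\omega\rho(1+O(n^{-\delta}))$, determined by $n,d,\bar p,\epsilon$ and satisfying $\mu_{\bar\omega}=\overline{\mu_\omega}$, for which the following holds w.h.p. Counted with multiplicity, $L$ has exactly $1+d(n-1)$ eigenvalues of modulus greater than $\Delta^{-1/m}(\log n)^{d+1}$. Those other than $\lambda_0$ can be labeled so that
\[
\lambda_{\omega,i}/\lambda_0=\mu_\omega+\omega^2\nu\,\bigl(w_i+O(n^{-\delta})\bigr),\qquad 1\le i\le n-1 .
\]
\end{theorem}

\begin{theorem}\label{thm:LP}
Let $\kappa$ be bounded. W.h.p., uniformly in $k\ge0$,
\begin{equation}\label{eq:LP}
x^{(k)}-\pi=\frac1d\sum_\omega b_\omega\,(\mu_\omega I+\omega^2\nu Z_\omega)^kB_\omega+O\bigl(n^C(n^{-\delta}\rho)^k\bigr).
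\end{equation}
Here $Z_\omega=W+O(n^{-\delta})$ acts on $\one^\perp$, $B_\omega=P+O(n^{-\delta})$, and $b_\omega=e_{s_m}^TP+O(n^{-\delta})$. The vector $b_\omega$ is row $s$ of an operator $U_\omega=JP+O(n^{-\delta})$. The objects $\pi$, $Z_\omega$ and $U_\omega$ do not depend on the seeds, and $Z_1,U_1,B_1$ are real.
\end{theorem}

The next lemma describes $W$. It is a spiked-matrix transition of the usual kind~\cite{BBP,BGN}, and is proved in Supplement~\ref{app:ce} by standard methods.

\begin{lemma}\label{lem:ce}
Suppose that $\kappa$ converges to a finite limit, again denoted by $\kappa$.
\begin{enumerate}
\item[(i)] W.h.p.\ the spectrum of $W$ lies in $[-2-o(1),2+o(1)]$, apart from one eigenvalue $\kappa+\kappa^{-1}+o(1)$ if $\kappa>1$.
\item[(ii)] In probability, the spectral measure of $W$ at $Pe_{s_m}$ tends to the semicircle law, and the one at $\chi$ tends to a law with no atom at $2$.
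\item[(iii)] If $\kappa>1$, let $\varphi$ be the unit top eigenvector with $\varphi^T\chi\ge0$. Then $\varphi^T\chi\to\sqrt{1-\kappa^{-2}}$ in probability, and $\sqrt n\,\varphi(s_m)\to N(\sqrt{1-\kappa^{-2}},\kappa^{-2})$ in distribution.
\end{enumerate}
\end{lemma}

Thus each of the $d$ clusters of $L$ is a semicircle of radius about $2\nu$, and it has an outlier precisely when $\kappa>1$.

\section{Proofs}

We first reduce $L$ exactly to an $n\times n$ matrix function, in the spirit of the Ihara--Bass formula~\cite{Bass}. We then show that this function is a scalar plus the clique expansion, up to an error that is small compared with the clique expansion itself.

\subsection{Reduction to $n$ states}

Write $A/\bar p=1+\xi$, and split $L=M+X$ accordingly. For $1\le g\le m$, let $J_g$ embed $L^2(V^{d-g})$ into $L^2(V^m)$ as the functions of the last $d-g$ coordinates. Let $Q_g:L^2(V^m)\to L^2(V^{d-g})$ average over the last $g-1$ coordinates. Then $J_m=J$, $M^{g-1}=J_gQ_g$ and $MJ=J\Pi$. The operators $X_{gg'}=Q_gXJ_{g'}$ are given by
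\[
(X_{gg'}f)(v_1,\dots,v_{d-g})=n^{-g}\sum_{v_{d-g+1},\dots,v_d}\xi_{v_1,\dots,v_d}\,f(v_{g'+1},\dots,v_d).
\]
Define $Y_{gg'}$ in the same way from $\xi^\circ=\xi-\E\xi$. Since $|\E\xi|\le2^m\alpha$, we have $\|X_{gg'}-Y_{gg'}\|\le2^m\alpha$. A direct computation gives
\begin{equation}\label{eq:Xmm}
X_{mm}=\frac{A^{(ce)}}{\bar pn^m}-\Pi=\alpha\chi\chi^T+Y_{mm},\qquad PX_{mm}P=\sigma W .
\end{equation}

We use the matrix Bernstein inequality~\cite{Tropp} in the following form. A sum of independent centered matrices of polynomial size, with norms at most $R$ and both matrix variances at most $v$, has norm $O(\sqrt{v\log n}+R\log n)$ w.h.p.

\begin{lemma}\label{lem:flat}
Let $\tilde g=\min(g,d-2)$ and $\beta=\Delta^{-1/m}\log n+C_0\alpha^{1/(d-2)}$, with $C_0$ a large constant. W.h.p., for all $g,g'$,
\[
\|Y_{gg'}\|\le C\sqrt{\theta n^{-\min(g,g')}\log n},\qquad \|X_{gg'}\|,\ \|Y_{gg'}\|\le\beta^{(\tilde g+\tilde g')/2}.
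\]
\end{lemma}

\begin{proof}
The norm of $Y_{gg'}$ is $n^{-(g+g')/2}$ times the Euclidean operator norm of $\sum_e\xi^\circ_eT_e$. Here $T_e$ is the sum, over the orderings $v$ of the multiset $e$, of the matrix units in position $((v_1,\dots,v_{d-g}),(v_{g'+1},\dots,v_d))$. By Cauchy--Schwarz, $\sum_eT_eT_e^T\preceq d!\,n^gI$ and $\sum_eT_e^TT_e\preceq d!\,n^{g'}I$. Both $|\xi_e^\circ|$ and $\E(\xi_e^\circ)^2$ are at most $C\theta\le Cn^{1-\epsilon}$, so Bernstein's inequality gives the first bound. The second follows because $1\le(\tilde g+\tilde g')/2\le d-2$ and $\tilde g+\tilde g'\le m\min(g,g')$.
\end{proof}

A \emph{pattern} is a nonempty sequence $\g=(g_1,\dots,g_r)$ with entries in $\{1,\dots,d-2\}$. Its weight is $|\g|=\sum g_i$, and there are at most $2^t$ patterns of weight $t$. Let $X_\g=X_{mg_1}X_{g_1g_2}\cdots X_{g_rm}$. By Lemma~\ref{lem:flat},
\begin{equation}\label{eq:crude}
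\|X_\g\|\le\beta^{|\g|+d-2}.
\end{equation}
For $|z|\beta\le1/4$, define
\begin{gather*}
F(z)=z^mX_{mm}+\sum_\g z^{m+|\g|}X_\g,\qquad H(z)=I-z\Pi-F(z),\\
U(z)=J+\sum_\g z^{|\g|}J_{g_1}X_{g_1g_2}\cdots X_{g_rm}=J+O(|z|\beta).
\end{gather*}

\begin{lemma}\label{lem:red}
On the event of Lemma~\ref{lem:flat} and in the disc $|z|\beta\le1/4$, the functions $\det(I-zL)$ and $\det H(z)$ have the same zeros with the same multiplicities. Away from these zeros, $(I-zL)^{-1}J=U(z)H(z)^{-1}$.
\end{lemma}

\begin{proof}
Let $M_z=\sum_{g=1}^{d-2}z^{g-1}J_gQ_g$. By Lemma~\ref{lem:flat}, $\|(zXM_z)^r\|\le C_n3^{-r}$ with $C_n$ independent of $r$. Hence $N=(I-zXM_z)^{-1}$ is given by its Neumann series. Expanding that series gives $F=z^mQ_mNXJ$ and $U=J+zM_zNXJ$.

For $z\ne1$ we have $(I-zM)^{-1}=M_z+z^{m-1}J(I-z\Pi)^{-1}Q_m$ and $\det(I-zM)=1-z=\det(I-z\Pi)$. Sylvester's determinant identity then gives
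\[
\det(I-zL)=(1-z)\det\bigl(N^{-1}-z^mXJ(I-z\Pi)^{-1}Q_m\bigr)=\det(N^{-1})\det H ,
\]
and the identity extends to $z=1$ by continuity. Finally, $(I-zL)M_z=N^{-1}-z^{m-1}JQ_m$. Therefore
\[
(I-zL)U=(J-zJ\Pi-zXJ)+zXJ-JF=JH .\qedhere
\]
\end{proof}

Many terms of $F$ are larger than the clique-expansion term $z^mX_{mm}$. The key estimate says that each of them is almost a scalar on $\one^\perp$. Its proof is in Supplement~\ref{app:trace}.

\begin{lemma}\label{lem:key}
For each pattern $\g$ there are real numbers $c_\g,c'_\g=O(\beta^{|\g|+d-2})$, depending only on $n,d,\bar p$, such that for every fixed $\epsilon'>0$, w.h.p.,
\[
\|X_\g-c_\g P-c'_\g\Pi\|\le C_\g\,(\sigma n^{\epsilon'}+\alpha)\,\beta^{|\g|}.
\]
Moreover, $c_{(1)}=c'_{(1)}=\rho^d$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:second}}

Let $H_0(z)=(1-(\rho z)^d)I-z\Pi-\alpha z^m\chi\chi^T$. We use \eqref{eq:Xmm}, Lemma~\ref{lem:key} for $\g=(1)$, and \eqref{eq:crude} for all other patterns. This gives, for $|z|\beta\le1/4$,
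\begin{equation}\label{eq:coarse}
\|H(z)-H_0(z)\|\le C\bigl(|z|^m\sigma\log n+|z|^d(\sigma n^{\epsilon'}+\alpha)\beta+|z|^{d+1}\beta^d\bigr).
\end{equation}
The matrix $H_0$ is normal. Its eigenvalues are $1-z-(\rho z)^d$, $1-\alpha z^m-(\rho z)^d$, and $1-(\rho z)^d$ with multiplicity $n-2$. If $\|H-H_0\|\,\|H_0^{-1}\|<1$ on a circle, then $\det H$ and $\det H_0$ have equally many zeros inside it, as one sees by interpolating linearly. We call this Rouch\'e's principle.

We have $\max(\rho,\alpha^{1/m})\le\lambda_+=o(1)$. Also $\frac{d+1}d<\frac dm$ and $\frac{d+1}m<\frac d{d-2}$. Hence on $|z|\le2/\lambda_+$ both $|z|\beta$ and the right side of \eqref{eq:coarse} are $o(1)$, if $\epsilon'$ is small.

Fix a small $t>0$. On $|z|=(1-t)/\lambda_+$ we have $\alpha|z|^m+|\rho z|^d\le(1-t)^m$, so $H_0^{-1}=O(1)$ there. Thus $\det H$ has exactly one zero inside this circle. The circle $|z-1|=t$ shows that this zero is within $t$ of $1$.

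For the lower bound, pass to a subsequence along which $(\rho/\lambda_+)^d\to a\in[0,1]$, and put $z=y/\lambda_+$. Near $y=1$, the first eigenvalue of $H_0$ tends to infinity. The others tend to $1-(1-a)y^m-ay^d$ and $1-ay^d$, and the first of these polynomials vanishes at $y=1$. For all small $t$, neither vanishes on $|y-1|=t$. So $\det H$ has a zero inside that circle. Lemma~\ref{lem:red} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:spec}}

Now $\alpha=O(\sigma)$, so $\beta\le2\Delta^{-1/m}\log n$ and $\beta/\rho=O(n^{-\delta})$.

\emph{Counting.} Let $n^\delta/\rho\le|z|\le\Delta^{1/m}(\log n)^{-d-1}$. Since $\sigma=O(\rho^d)$, both $\alpha|z|^m$ and the right side of \eqref{eq:coarse} are $o(|\rho z|^d)$. Also $|\rho z|^d=o(|z|)$. Hence $H^{-1}=O(1)$ in this annulus, and by Rouch\'e's principle $\det H$ has exactly $1+d(n-1)$ zeros inside it. It remains to locate them.

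\emph{A finer approximation.} Choose a constant $t_0$ so large that, by \eqref{eq:crude}, the patterns of weight above $t_0$ contribute at most $|z|^m\sigma/n$ to $F$ on $|z|\le2/\rho$. Let $f(z)=\sum_{|\g|\le t_0}c_\g z^{m+|\g|}$, and define $f_\Pi$ in the same way from $c_\g'$. On $|z|\le2/\rho$, both polynomials equal $(\rho z)^d+O(n^{-\delta})$. By Lemma~\ref{lem:key},
\begin{equation}\label{eq:fine}
H(z)=(1-f(z))P+(1-z-f_\Pi(z))\Pi-z^mX_{mm}+O(|z|^m\sigma n^{-\delta}).
\end{equation}
Recall that $\|X_{mm}\|=O(\sigma\sqrt{\log n})$. Let $1/\bar\lambda$ be the real zero of $1-z-f_\Pi(z)$ near $1$. Rouch\'e's principle gives
\begin{equation}\label{eq:perron}
\lambda_0=\bar\lambda+O(\sigma\log n)=\bar\lambda+O(\eta n^{-\delta}),\qquad\bar\lambda=1+O(n^{-\delta}).
\end{equation}

\emph{The clusters.} The equation $f(1/\lambda)=1$ has a unique root $\lambda_\omega=\omega\rho(1+O(n^{-\delta}))$ near each $\omega\rho$. Put
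\[
1/z=\lambda=\lambda_\omega+\omega^2\nu w,\qquad |w|\le r_n:=\log^2n .
\]
By Cauchy's estimates for $f$,
\[
1-f(z)=\omega\eta w\,(1+O(n^{-\delta})),\qquad z^m\sigma=\omega\eta\,(1+O(n^{-\delta})).
\]
Write $H$ in blocks with respect to $\Pi$ and $P$. The $\Pi$-block is a scalar $H_{00}$ of order $1/\rho$, and the off-diagonal blocks are $O(\eta\log n)$. By \eqref{eq:Xmm} and \eqref{eq:fine}, the Schur complement of $H_{00}$ is therefore
\[
S(w)=\omega\eta\,\bigl(w-W-\mathcal E(w)\bigr),\qquad \mathcal E(w)=\sum_j\mathcal E_jw^j=O(n^{-\delta}).
\]

We factor $S$ by the usual construction of an operator root~\cite{Markus}. We have $\|\mathcal E_j\|\le Cn^{-\delta}r_n^{-j}$ and $\|W\|\le\log n$. Hence $Z\mapsto W+\sum_j\mathcal E_jZ^j$ is a contraction of the ball $\|Z-W\|\le1$. Its fixed point satisfies $Z=W+O(n^{-\delta})$, and
\begin{equation}\label{eq:factor}
w-W-\mathcal E(w)=\Bigl(I-\sum_{j\ge1}\mathcal E_j\sum_{i<j}w^{j-1-i}Z^i\Bigr)(w-Z).
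\end{equation}
The first factor is $I+O(n^{-\delta})$ on $|w|\le r_n/2$. So the eigenvalues of $L$ in this disc are those of $\lambda_\omega I+\omega^2\nu Z$. With $\lambda_0$, this accounts for all $1+d(n-1)$ zeros.

Set $\mu_\omega=\lambda_\omega/\bar\lambda$, and define $Z_\omega$ by
\[
\mu_\omega I+\omega^2\nu Z_\omega=(\lambda_\omega I+\omega^2\nu Z)/\lambda_0 .
\]
By \eqref{eq:perron}, $Z_\omega=W+O(n^{-\delta})$. Kahan~\cite{K75} proved that if $W$ is Hermitian of order at most $n$ and $Z'$ is arbitrary, their eigenvalues can be matched within $(\log_2n+2.038)\|Z'-W\|$. Taking $Z'=Z_\omega$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:LP}}

For any $K:L^2(V)\to L^2(V^m)$, the mean of $\|K(v,\cdot)\|_2^2$ over $v\in V^m$ is at most $\|K\|^2$. So if $K$ does not depend on the seeds,
\begin{equation}\label{eq:row}
\E_s\|K(s,\cdot)\|_2^2\le2^m\|K\|^2,\qquad \|K(s,\cdot)\|_2\le n^{m/2}\|K\|.
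\end{equation}

By Lemma~\ref{lem:red},
\[
L^kJ=\frac1{2\pi i}\oint\lambda^{k-1}U(1/\lambda)H(1/\lambda)^{-1}\,d\lambda .
\]
The contour consists of the circle $|\lambda-1|=1/2$, the $d$ circles $|w|=r_n/2$, and the circle $|\lambda|=n^{-\delta}\rho$. The last one contributes $O((n^{-\delta}\rho)^k)$, since $U$ and $H^{-1}$ are bounded on it.

The first circle contributes $\lambda_0^kR_0$, where $R_0$ has rank one. On that circle $UH^{-1}=J(I-\Pi/\lambda)^{-1}+O(n^{-\delta})$, so $R_0=J\Pi+O(n^{-\delta})$. Thus $R_0=\psi\pi$ for a column $\psi$ and a row $\pi$ with $\pi\one=1$. Here $\|\psi-1\|_{L^2}=O(n^{-\delta})$ and $\|\pi\|_2=O(n^{-1/2})$. By Markov's inequality, $\psi(s)=1+O(n^{-\delta})$ w.h.p.

In a cluster disc, block inversion gives
\[
H^{-1}=H_{00}^{-1}\Pi+(P+O(n^{-\delta}))\,S^{-1}(P+O(n^{-\delta})).
\]
The first term and both outer factors are analytic in $w$. Also $(\omega\eta\lambda)^{-1}d\lambda=d^{-1}(1+O(n^{-\delta}))\,dw$. By \eqref{eq:factor}, the disc contributes
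\[
\frac1d\cdot\frac1{2\pi i}\oint(\lambda_\omega+\omega^2\nu w)^k\,\mathcal U(w)(w-Z)^{-1}\mathcal B(w)\,dw ,
\]
where $\mathcal U=\sum_j\mathcal U_jw^j=JP+O(n^{-\delta})$ and $\mathcal B=\sum_j\mathcal B_jw^j=P+O(n^{-\delta})$. Integrating term by term gives $d^{-1}U_\omega(\lambda_\omega I+\omega^2\nu Z)^k\hat B_\omega$, with
\[
U_\omega=\sum_j\mathcal U_jZ^j=JP+O(n^{-\delta}),\qquad \hat B_\omega=\sum_jZ^j\mathcal B_j=P+O(n^{-\delta}).
\]
For $\omega=1$ all Taylor coefficients are real. By \eqref{eq:row}, row $s$ of $U_\omega$ is $e_{s_m}^TP+O(n^{-\delta})$ w.h.p.

It remains to normalize. Row $s$ of $L^kJ$ is $\lambda_0^k\psi(s)\pi+t_k$, where $\|t_k\|_2\le n^C(2\rho)^k$. It is nonzero for all large $k$, and hence for all $k$. Therefore
\[
x^{(k)}-\pi=\frac{t_k(I-\one\pi)}{\lambda_0^k\psi(s)+t_k\one}=\frac{t_k(I-\one\pi)}{\lambda_0^k\psi(s)}+O\bigl(n^C(3\rho)^{2k}\bigr).
\]
For $k$ above a constant this follows by expanding the denominator. For smaller $k$ it holds once $C$ is large enough. Since $9\rho^2\le n^{-\delta}\rho$, we obtain \eqref{eq:LP} with $B_\omega=\hat B_\omega(I-\one\pi)/\psi(s)$. This is $P+O(n^{-\delta})$ because $P\one=0$ and $\|\one\pi\|=O(1)$. \qed

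\section{Construction of GPRs from tensor landing probabilities}

In this section $\kappa$ converges to a finite limit, as in Lemma~\ref{lem:ce}. We first consider heat-kernel weights, which single out the cluster $\omega=1$. Let $h_0=\rho^{-1}\log^2n$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:hpr}
The following statements hold w.h.p., uniformly in $h$.
\begin{enumerate}
\item[(i)] If $h_0\le h\le\delta\nu^{-1}\log n$, the unit vectors in the directions of $\mathrm{pr}_h-\pi$ and $e_{s_m}^TPe^{h\nu W}$ differ by $O(n^{-\delta})$.
\item[(ii)] If $\kappa\le1$, then $\corr(\mathrm{pr}_h-\pi)=o(1)$ for all $h\ge h_0$.
\item[(iii)] If $\kappa>1$, put $h_*=\dfrac{\kappa\log n}{2(\kappa-1)^2\,\nu}$. For every fixed $t>0$,
\[
\corr(\mathrm{pr}_h-\pi)=\begin{cases}o(1),&h_0\le h\le(1-t)h_*,\\ \varsigma\sqrt{1-\kappa^{-2}}+o(1),&h\ge(1+t)h_*.\end{cases}
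\]
The sign $\varsigma$ does not depend on $h$, and $\mathbb P(\varsigma=1)\to\Phi(\sqrt{\kappa^2-1})$.
\end{enumerate}
\end{theorem}

The proof is in Supplement~\ref{app:hpr}. By Lemma~\ref{lem:ce}, the threshold and the correlation are exactly those of the top eigenvector of the clique expansion. At constant density, however, $h_*$ has order $n^{(d-1)/2-(d-2)/d}\log n$, which is $n^{2/3}\log n$ for $d=3$. Signed weights remove this delay.

\begin{theorem}\label{thm:short}
For each $j\ge1$ there are real weights $(\gamma_{jk})_{k\le Cj}$, determined by $n,d,\bar p$ and the constants above, such that w.h.p., for all $j$,
\[
\sum_k\gamma_{jk}x^{(k)}=b_1\hat W^jB_1+O(n^{-\delta j}),\qquad \hat W=W+O(n^{-\delta}).
\]
For fixed $j$ this GPR equals $e_{s_m}^TPW^j+O(n^{-\delta})$. If $\kappa>1$ and $j=\lceil C'\log n\rceil$ with $C'=C'(\kappa)$ large, its correlation is $\varsigma\sqrt{1-\kappa^{-2}}+o(1)$.
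\end{theorem}

Both proofs use the outlier of $Z_1$. If $\kappa>1$, then $Z_1$ has a simple real eigenvalue $\zeta=\kappa+\kappa^{-1}+o(1)$. Its right and left eigenvectors can be chosen as $\varphi_R=\varphi+O(n^{-\delta})$ and $\varphi_L=\varphi^T+O(n^{-\delta})$, with $\varphi_L\varphi_R=1$. The $L^2(V^m)$ norm of $\sqrt n\,(U_1\varphi_R-J\varphi)$ is $O(n^{-\delta})$, and this function does not depend on the seeds. So Lemma~\ref{lem:ce}(iii) gives
\begin{equation}\label{eq:coef}
\sqrt n\,b_1\varphi_R\to N\bigl(\sqrt{1-\kappa^{-2}},\,\kappa^{-2}\bigr)\quad\text{in distribution}.
\end{equation}
We define $\varsigma$ as the sign of $b_1\varphi_R$. The rows $u$ with $u\varphi_R=0$ form a $Z_1$-invariant subspace, on which $\|uW\|_2\le(2+o(1))\|u\|_2$.

\begin{proof}[Proof of Theorem~\ref{thm:short}]
For a large constant $k_1$, consider the real polynomial
\[
\Psi(\lambda)=\frac{\lambda-\mu_1}{\nu}\Bigl(\frac\lambda{\mu_1}\Bigr)^{k_1}\prod_{\omega\ne1}\Bigl(\frac{\lambda-\mu_\omega}{\mu_1-\mu_\omega}\Bigr)^2 .
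\]
Since $\nu/\rho=\eta/d$ and $\|Z_\omega\|=O(1)$, we have
\[
\hat W:=\Psi(\mu_1I+\nu Z_1)=Z_1+O(\eta),\qquad \Psi(\mu_\omega I+\omega^2\nu Z_\omega)=O(\eta)\quad(\omega\ne1).
\]
Write $d\,\Psi(\lambda)^j=\sum_k\gamma_k\lambda^k$, and sum \eqref{eq:LP} against $\gamma_k$. The remainders contribute at most $n^C(C\eta^{-1}n^{-\delta k_1})^j$, which is below $n^{-j}$ for large $k_1$. Hence
\[
\sum_k\gamma_k(x^{(k)}-\pi)=b_1\hat W^jB_1+O(n^{-\delta j}).
\]
The coefficient of $\pi$ is at most $n^{Cj}$ in absolute value, and $\|x^{(k)}-\pi\|_2\le n^C(2\rho)^k$. So we may replace $\pi$ by $x^{(k)}$ with $k$ a large constant multiple of $j$. This defines the weights $\gamma_{jk}$.

Let $\kappa>1$. As $\hat W$ is a polynomial in $Z_1$,
\[
b_1\hat W^j=(\zeta+o(1))^j(b_1\varphi_R)\varphi_L+O\bigl((2+o(1))^j\bigr).
\]
By \eqref{eq:coef}, the first term dominates for $j=\lceil C'\log n\rceil$. Lemma~\ref{lem:ce}(iii) gives the correlation.
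\end{proof}

\begin{remark}
Theorem~\ref{thm:hpr}(ii) concerns heat-kernel weights, and is not a lower bound for every GPR. We have not described the eigenvalues below $\Delta^{-1/m}(\log n)^{d+1}$, nor the hybrid walks of~\cite{CLM}.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AP} V.~L. Alev and O. Parzanchevski. Sequential sweeps and high dimensional expansion. arXiv:2312.02089.
\bibitem{ACKZ} M.~C. Angelini, F. Caltagirone, F. Krzakala and L. Zdeborov\'a. Spectral detection on sparse hypergraphs. arXiv:1507.04113.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem{Bass} H. Bass. The Ihara--Selberg zeta function of a tree lattice. \emph{Internat. J. Math.} 3, 1992.
\bibitem{BGN} F. Benaych-Georges and R.~R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.
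\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 2005.
\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem{CLM} E. Chien, P. Li and O. Milenkovic. Landing probabilities of random walks for seed-set expansion in hypergraphs. arXiv:1910.09040.
\bibitem{Chung} F. Chung. The heat kernel as the pagerank of a graph. \emph{PNAS} 104, 2007.
\bibitem{Cui} S. Cui, L. Wang, H. Jard\'on-Kojakhmetov, K.~H. Johansson and M. Cao. Markov chains and random walks with memory on hypergraphs: a tensor-based approach. arXiv:2604.06895.
\bibitem{FSZ} M. Fernandez V, L. Stephan and Y. Zhu. Achieving the Kesten--Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907.
\bibitem{FK} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1, 1981.
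\bibitem{Hajek} J. H\'ajek. Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.} 32, 1961.
\bibitem{K73} W. Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. \emph{Proc. AMS} 39, 1973.
\bibitem{K75} W. Kahan. Spectra of nearly Hermitian matrices. \emph{Proc. AMS} 48, 1975.
\bibitem{KUK} I.~M. Kloumann, J. Ugander and J. Kleinberg. Block models and personalized PageRank. \emph{PNAS} 114, 2017.
\bibitem{LP} L. Lu and X. Peng. Loose Laplacian spectra of random hypergraphs. arXiv:1109.3433.
\bibitem{Markus} A.~S. Markus. \emph{Introduction to the Spectral Theory of Polynomial Operator Pencils}. AMS, 1988.
\bibitem{MPT} S.~S. Mukherjee, D. Pal and H. Talukdar. Spectra of adjacency and Laplacian matrices of Erd\H{o}s--R\'enyi hypergraphs. arXiv:2409.03756.
\bibitem{PZ} S. Pal and Y. Zhu. Community detection in the sparse hypergraph stochastic block model. arXiv:1904.05981.
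\bibitem{SZ} L. Stephan and Y. Zhu. Sparse random hypergraphs: non-backtracking spectra and community detection. arXiv:2203.07346.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}

\appendix

\section{Clique-expansion RWoHs: proof of Lemma~\ref{lem:ce}}\label{app:ce}

\emph{Reduction to a homogeneous matrix.} Couple $A$ with i.i.d.\ Bernoulli$(q)$ variables $A^0_e\le A_e$, indexed by the $d$-element sets $e$. Let $K_e$ be the adjacency matrix of the clique on $e$. Put $N_j=\binom{n-j}{d-j}$ and $c^2=1/(nN_2q(1-q))=O(1/n)$, and define
\[
\tilde W=c\sum_e(A^0_e-q)PK_eP .
\]
In $PY_{mm}P/\sigma$, the centered variables $A_e-A_e^0$ contribute matrix variance $O(\alpha)$. The multisets with a repeated vertex contribute matrix variance $O(1/n)$. All summands have norm $O(n^{-1/2})$. So Bernstein's inequality and \eqref{eq:Xmm} give
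\[
W=\tilde W+\kappa\chi\chi^T+o(1).
\]

\emph{Gaussian comparison.} We follow the approach of~\cite{MPT}. Let $T$ be a sum of independent centered symmetric $n\times n$ matrices of norm at most $R$. Put $v=\|\E T^2\|$ and $v_*=\sup\E(a^TTb)^2$, the supremum being over unit vectors. Let $G$ be Gaussian with the same covariance as $T$. Brailovskaya and van Handel~\cite{BvH} prove that the expected Hausdorff distance between the two spectra is
\[
O\bigl(\sqrt{v_*\log n}+(Rv\log^2n)^{1/3}+R\log n\bigr),
\]
and that for fixed nonreal $z$,
\[
\|\E(z-T)^{-1}-\E(z-G)^{-1}\|=O(Rv+R^3\log n).
\]
For $T=\tilde W$ we have $R=O(n^{-1/2})$, $v=O(1)$ and $v_*=O(1/n)$, so both quantities vanish.

Comparing covariances shows that $G=PG'P$, where $G'$ has zero diagonal and
\[
G'_{uv}=(nN_2)^{-1/2}\Bigl(\sqrt{N_2-2N_3+N_4}\;\gamma_{uv}+\sqrt{N_3-N_4}\,(\gamma_u+\gamma_v)+\sqrt{N_4}\,\gamma\Bigr)
\]
for independent standard Gaussians $\gamma_{uv},\gamma_u,\gamma$. After projection, the last two terms leave only a matrix of norm $o(1)$. So $G$ is a projected Wigner matrix up to $o(1)$, and $\|\tilde W\|\le2+o(1)$ w.h.p. Let $\mathcal R=(z-\tilde W)^{-1}$, and let $\mathfrak s(z)=(z-\sqrt{z^2-4})/2$ be the Stieltjes transform of the semicircle law. Permutation invariance gives $\E\mathcal R=(\mathfrak s(z)+o(1))P+\Pi/z$.

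\emph{Concentration.} Fix unit vectors $a,b$, and let $x=P\mathcal Ra$ and $y=P\mathcal Rb$. Flipping $A^0_e$ changes $\tilde W$ by $\pm cPK_eP$. By the second-order resolvent identity, the squared change of $a^T\mathcal Rb$ is at most
\[
Cc^2\sum_{u\ne v\in e}|x_u|^2|y_v|^2+Cc^4\sum_{u\in e}|x_u|^2|y_u|^2 .
\]
Given $A^0$, resampling flips $A_e^0$ with probability at most $A_e^0+q$. Let $\mathcal V$ be the sum over $e$ of the conditional expected squared changes. Then
\[
\mathcal V\le C(c^2+nc^4)\max_{u\ne v}\sum_{e\ni u,v}(A_e^0+q).
\]
By Chernoff's bound, this is $O(1/n)$ in every $L^k$. The moment form of the Efron--Stein inequality~\cite{BBLM} bounds the centered $L^k$ norm of $a^T\mathcal Rb$ by $C_k\|\mathcal V\|_{k/2}^{1/2}=O(n^{-1/2})$. Take a union bound, and approximate a continuous function $f$ uniformly on $[-3,3]$ by combinations of resolvents. With $\langle f\rangle$ denoting the semicircle mean, we get in probability
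\begin{equation}\label{eq:iso}
\max_{u,v}\bigl|f(\tilde W)_{uv}-\langle f\rangle\delta_{uv}\bigr|\to0,\qquad \chi^Tf(\tilde W)\chi\to\langle f\rangle,\qquad e_{s_m}^Tf(\tilde W)\chi\to0 .
\end{equation}

\emph{Conclusion.} An eigenvalue $x>\|\tilde W\|$ of $\tilde W+\kappa\chi\chi^T$ is a root of $\kappa\chi^T(x-\tilde W)^{-1}\chi=1$. The left side is decreasing and tends to $\kappa\mathfrak s(x)$, which gives (i). By the Sherman--Morrison formula and \eqref{eq:iso}, the Stieltjes transforms of the two measures in (ii) tend to $\mathfrak s$ and $\mathfrak s/(1-\kappa\mathfrak s)$. The latter is $O(|z-2|^{-1/2})$ near $2$, so there is no atom there.

For (iii), take $f(x)=(\kappa+\kappa^{-1}-x)^{-1}$ near $[-2,2]$. Then $\langle f\rangle=1/\kappa$ and $\langle f^2\rangle=1/(\kappa^2-1)$. The vector $f(\tilde W)\chi$ is an approximate eigenvector of $W$ for the isolated eigenvalue. Hence $\varphi=\sqrt{\kappa^2-1}\,f(\tilde W)\chi+o(1)$, which gives the overlap. Since $s_m$ is uniform in $V_0$, this error changes $\sqrt n\varphi(s_m)$ by $o(1)$ in probability. Finally,
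\[
\sqrt n\,(f(\tilde W)\chi)(s_m)=f(\tilde W)_{s_ms_m}+\sum_{v\ne s_m}f(\tilde W)_{s_mv}\sqrt n\,\chi_v .
\]
The first term tends to $1/\kappa$. The coefficients in the sum are exchangeable and have a bounded total, because $\tilde W\one=0$. By \eqref{eq:iso}, their maximum tends to $0$ and the sum of their squares tends to $1/(\kappa^2(\kappa^2-1))$. The central limit theorem for sampling without replacement~\cite{Hajek} shows that the sum is asymptotically centered normal with this variance. This proves (iii). \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:trace}

Constants in this section may depend on $\g$ and on the moment order $k$. Let $B=Y_{mg_1}\cdots Y_{g_rm}$. Telescoping and Lemma~\ref{lem:flat} give $\|X_\g-B\|\le C\alpha\beta^{|\g|}$, because omitting one factor lowers the exponent of $\beta$ by at most $d-2$. We estimate $B$ by the trace method~\cite{FK}.

Put $\ell=m+|\g|$ and $g_0=m$. A \emph{segment} is a sequence $v_0,\dots,v_\ell$ of vertices. For $0\le i\le r$, its $i$-th \emph{window} consists of the $d$ positions ending at $g_0+\dots+g_i$. The last $g_i$ of these are its \emph{entering positions}. Each window carries a multiset, and
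\[
B_{uv}=n^{-\ell}\sum_{\text{segments from $u$ to $v$}}\ \prod_{\text{windows}}\xi^\circ_{\text{window}} .
\]
The transpose $B^T$ has the same form with $\g$ reversed. We have $\E|\xi_e^\circ|^j\le C\theta^{j-1}$ for $j\ge1$.

In an ordered list of segments, call a window \emph{repeated} if its multiset occurs in an earlier window. Call a position \emph{old} if its vertex occurs at an earlier position. The entering positions of a repeated window are old. If every multiset occurs at least twice, we match its first occurrence with its second. Give a window with $g$ entering positions the weight $\tilde g\le d-2$, so that each segment has total weight $|\g|+d-2$. A repeated window with $g$ entering positions, together with its partner if it has one, has weight at most $g+d-2\le mg$.

\emph{The mean.} Fix $v_0$, and group the segments by which positions carry equal vertices. There are boundedly many groups, and only those in which every multiset occurs at least twice contribute to $\E B$. Let $\Gamma$ be the number of entering positions of repeated windows. There are at most $\Gamma$ repeated windows and at least $\Gamma$ old positions. So the group contributes at most $C\Delta^{-\Gamma}$ to $\sum_v|\E B_{v_0v}|$. The matching gives $m\Gamma\ge|\g|+d-2$. Hence all absolute row and column sums of $\E B$ are at most $C\Delta^{-(|\g|+d-2)/m}$.

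Let $\E_0$ refer to the model in which all multisets have probability $\bar p$. The $j$-th moments of $\xi_e^\circ$ in the two models differ by at most $C\alpha\theta^{j-1}$. The same count and the Schur test therefore give
\[
\|\E_0B\|\le C\beta^{|\g|+d-2},\qquad\|\E B-\E_0B\|\le C\alpha\beta^{|\g|+d-2}.
\]
As $\E_0B$ commutes with all permutations, it equals $c_\g P+c'_\g\Pi$. For $\g=(1)$, the two windows carry the same multiset exactly when $v_0=v_d$. So in that case $\E_0B=(\theta/n)I=\rho^dI$.

\emph{The fluctuation.} Let $B^\circ=B-\E B$. We claim that for fixed $k$,
\begin{equation}\label{eq:trace}
\E\operatorname{tr}(B^\circ B^{\circ T})^k\le Cn\,\bigl(\sigma\Delta^{-|\g|/m}\bigr)^{2k}.
\end{equation}
The lemma then follows from Markov's inequality with $k>1/\epsilon'$.

The left side is $n^{-2k\ell}$ times a sum over closed chains of $2k$ segments, each starting where the previous one ends. The summand is the expected product of the $2k$ centered segment products. It vanishes unless every multiset occurs at least twice and every segment shares a multiset with another segment. It is at most $C\theta^{N}$ in absolute value, where $N$ is the number of repeated windows. We regard each segment as having its own $\ell+1$ positions, and again group the chains by their equalities.

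Join two segments if they share a multiset. This graph has $c\le k$ components. List the components in order of their smallest index. Within a component, begin with the segment of smallest index, called the \emph{root}, and list the others so that each is adjacent to an earlier one. We use this order to define repeated windows and old positions. Each of the $\Lambda=2k-c\ge k$ non-root segments has a first window whose multiset occurs in an earlier segment. Call this window its \emph{link}. Let $\Gamma$ be the number of entering positions of the repeated windows that are not links. Then $N\le\Lambda+\Gamma$.

We exhibit three disjoint families of old positions.
\begin{enumerate}
\item Position $0$ of every root except the first is old, since the preceding segment of the chain lies in an earlier component. This gives $c-1$ positions.
\item The $\Gamma$ entering positions just counted are old.
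\item Each non-root segment has $d$ further old positions, as we now show.
\end{enumerate}
Call a position of a segment \emph{free} if it is position $0$, or if it enters with a window that does not repeat an earlier window of the same segment. The multiplicity of any vertex in a window is at most the number of free positions that carry it, up to the end of that window. This follows by induction along the segment. It is clear for window $0$. Every later window either repeats an earlier one of the segment, or is contained in the previous window together with its own entering positions, which are free.

Applied to the link, this gives at least $d$ free positions, up to the end of the link, that carry vertices of the link. They are old, since these vertices occur in an earlier segment. None of them is in the second family, because a repeated window before the link must repeat a window of its own segment.

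The group therefore has at most $n^{2k(\ell+1)-(c-1)-\Gamma-d\Lambda}$ members, and it contributes at most
\[
Cn\,(\theta n^{-m})^\Lambda\,(\theta/n)^{\Gamma}\le Cn\,\sigma^{2\Lambda}\Delta^{-\Gamma}.
\]
A link and its partner have weight at most $2(d-2)$. The matching thus gives
\[
2k(|\g|+d-2)\le2(d-2)\Lambda+m\Gamma .
\]
So the contribution is at most
\[
Cn\,\bigl(\sigma\Delta^{-|\g|/m}\bigr)^{2k}\bigl(\sigma^2\Delta^{2(d-2)/m}\bigr)^{\Lambda-k}.
\]
The last factor is bounded, because $\Lambda\ge k$ and $\sigma^2\le C\Delta^{-m}\le C\Delta^{-2}$. This proves \eqref{eq:trace}. \qed

\section{Proof of Theorem~\ref{thm:hpr}}\label{app:hpr}

Sum \eqref{eq:LP} against $h^k/k!$ to obtain
\[
e^h(\mathrm{pr}_h-\pi)=\frac1d\sum_\omega e^{h\mu_\omega}\,b_\omega e^{h\omega^2\nu Z_\omega}B_\omega+O\bigl(n^Ce^{h\rho n^{-\delta}}\bigr).
\]
Put $\tau=h\nu$ and $u(\tau)=b_1e^{\tau Z_1}$. Then $\|u(\tau)\|_2\ge\frac12e^{-C\tau}$ and $\tau=o(h\rho)$. Also $\operatorname{Re}\mu_\omega\le\mu_1-\rho/C$ for $\omega\ne1$. So for $h\ge h_0$ the term $\omega=1$ dominates, and the direction of $\mathrm{pr}_h-\pi$ is within $O(n^{-\delta})$ of that of $u(\tau)$. Since $\|e^{\tau Z_1}-e^{\tau W}\|\le C\tau n^{-\delta}e^{C\tau}$, part (i) follows.

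Parts (ii) and (iii) allow $\tau$ to be arbitrarily large, and $e^{\tau Z_1}$ then need not be close to $e^{\tau W}$. We use the following substitute.

\begin{lemma}\label{lem:growth}
Fix $t>0$ and let $n$ be large. Let $W$ be Hermitian and $Z=W+O(n^{-\delta})$. If the spectral measure of $W$ at a unit vector $u$ gives mass at least $t$ to $[x,\infty)$, then $\|e^{\tau Z}u\|_2\ge\frac12\sqrt t\,e^{(x-t)\tau}$ for all $\tau\ge0$.
\end{lemma}

\begin{proof}
Take a Schur form $Z=D+N$, with $N$ strictly upper triangular and the real parts of the diagonal $D$ increasing. Both $\operatorname{Im}D$ and $N-N^*$ are $O(\|Z-Z^*\|)$. Kahan's inequality~\cite{K73} states that $\|K-K^*\|\le(\log_2n+0.038)\|K+K^*\|$ whenever $K$ has real spectrum. Applied to $K=iN$, it gives $\|N\|=O(n^{-\delta}\log n)$. Hence $Z$, $W$ and $\operatorname{Re}D$ are within $o(1)$ of each other.

Let $u_+(\tau)$ consist of the coordinates of $e^{\tau Z}u$ at which $\operatorname{Re}D\ge x-t/2$. The Davis--Kahan theorem gives $\|u_+(0)\|_2\ge\sqrt t-o(1)$. By triangularity these coordinates satisfy a closed linear system, so $\frac{d}{d\tau}\|u_+\|_2\ge(x-t/2-o(1))\|u_+\|_2$.
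\end{proof}

Fix a small $a>0$. By Lemma~\ref{lem:ce}(ii), the spectral measure at $b_1$ gives $[2-a,\infty)$ a mass bounded away from $0$. Lemma~\ref{lem:growth}, applied to $Z_1^T$, yields
\begin{equation}\label{eq:lower}
\|u(\tau)\|_2\ge c_ae^{(2-2a)\tau}\qquad\text{for all }\tau\ge0,
\end{equation}
with $c_a>0$. Suppose that the spectral measure at $u(\tau)/\|u(\tau)\|_2$ gives mass at least $a$ to $(-\infty,2-4a]$. Running the lemma backward, with $-Z_1^T$ and $-W$, gives
\[
\|b_1\|_2\ge\tfrac12\sqrt a\,e^{-(2-3a)\tau}\|u(\tau)\|_2 .
\]
Together with \eqref{eq:lower}, this forces $\tau\le T_a$ for a constant $T_a$.

For $\tau\le T_a$ we have $u(\tau)\chi=(e^{\tau W}\chi)(s_m)+o(1)$. Expanding the exponential shows that
\[
\E_s\sup_{\tau\le T_a}|(e^{\tau W}\chi)(s_m)|\le\sqrt{2/n}\;e^{T_a\|W\|}.
\]
So the correlation is $o(1)$ in this range.

For $\tau>T_a$, split $u(\tau)$ and $\chi$ according to the spectrum of $W$. Let $\mathfrak m_a$ be the mass that the spectral measure at $\chi$ gives to $[2-4a,2+a]$. Then
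\begin{equation}\label{eq:split}
\Bigl|\corr(u(\tau))-\frac{u(\tau)\varphi}{\|u(\tau)\|_2}\,\varphi^T\chi\Bigr|\le\sqrt a+\sqrt{\mathfrak m_a},
\end{equation}
where the term containing $\varphi$ is absent if $\kappa\le1$. By Lemma~\ref{lem:ce}(ii), the right side vanishes as $n\to\infty$ and then $a\to0$. This proves (ii).

Now let $\kappa>1$, and put $\tau_*=\nu h_*$, so that $e^{(\kappa+\kappa^{-1}-2)\tau_*}=\sqrt n$. The invariant decomposition from Section~5 gives
\[
u(\tau)=e^{\zeta\tau}(b_1\varphi_R)\varphi_L+O\bigl(e^{(2+o(1))\tau}\bigr).
\]
By \eqref{eq:coef}, $|b_1\varphi_R|=n^{-1/2+o(1)}$ w.h.p. If $\tau\ge(1+t)\tau_*$, the first term dominates, so the correlation is $\varsigma\sqrt{1-\kappa^{-2}}+o(1)$. The limit \eqref{eq:coef} also gives $\mathbb P(\varsigma=1)\to\Phi(\sqrt{\kappa^2-1})$.

If $\tau\le(1-t)\tau_*$, then \eqref{eq:lower} with $a$ small enough shows that $u(\tau)\varphi_R=e^{\zeta\tau}b_1\varphi_R=o(\|u(\tau)\|_2)$. The same holds with $\varphi$ in place of $\varphi_R$. By \eqref{eq:split} and the estimate for $\tau\le T_a$, the correlation is $o(1)$. This proves (iii). \qed

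\end{document}
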